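# Lower Bounds on the Burn-In Cost of Hit-and-Run on a Box with Coordinate or Mixed Directions

Claude

*Autonomous unpublished manuscript*

Hit-and-run on a box finds each new point by rejection sampling along a chord of an enclosing hyperrectangle. Kiatsupaibul, Smith and Zabinsky proved that a stationary iteration on a $d$-dimensional convex body uses at most $dR/(2r)$ sampling points on average, for general direction distributions. Here $R$ is the diameter of the box and $r$ is the inradius of the body. We show that stationarity cannot be traded for a starting point deep inside the body. With coordinate directions, started at the center of an explicit symmetric polytope, the algorithm spends $e^{\Omega(d)}$ sampling points in a set of vanishing relative volume, with high probability. With directions that are uniform except for an inverse polynomial fraction of coordinate directions, it spends $\exp(\Omega(d^{1/3}))$ points on a second polytope with polynomial $R/r$, from every start in the half-size copy of the body. Both examples have versions with continuous positive direction densities in which the number of iterations, and the total cost of the accelerated variation of the algorithm, are polynomial. Exactly uniform directions are not covered.

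Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *Markov processes*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Hit-and-run, burn-in, rejection sampling, shrinking, lower bounds

## 1. INTRODUCTION

Hit-and-run [Smith 1984] samples from a bounded open region of $\mathbb R^d$ by drawing a random line through the current point and moving to a uniform point on the part of that line inside the region. The direction may be uniform on the sphere, may be a coordinate direction [Turchin 1971], or may follow a general distribution [Bélisle et al. 1993]. Much of the appeal of the method on convex bodies is that it needs no warm start. From any point not too near the boundary, polynomially many iterations suffice, both for uniform directions [Lovász and Vempala 2006] and for the lazy coordinate walk [Narayanan et al. 2025]. Kook and Vempala [2026] recently improved the spectral gap bounds for both chains.

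These results count iterations. When the region is known only through a membership test, each iteration has a cost of its own. Kiatsupaibul et al. [2011] analyzed the implementation that encloses the region in a box and samples from the chord of the box until a point is accepted. They obtained a polynomial bound on the cost of a stationary iteration. For other starts, their bound involves the expected reciprocal chord lengths along the run, which they do not estimate. The standard bounds on rejections for the ball walk [Kannan et al. 1997] and for In-and-Out [Kook et al. 2026] likewise assume a warm start. The familiar obstacle is that a chain *placed* in a sharp corner rejects almost everything, but this says nothing about a sensible starting point. The closest precedent we know for a chain that finds its own way into trouble is due to Roberts and Rosenthal [2006]. Their Metropolis-within-Gibbs chain, for a nonuniform target on an unbounded planar set, may drift to infinity while rejecting every proposal in one coordinate.

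In this article, we show that hit-and-run can walk from the middle of a convex body to a place where rejection sampling is prohibitively expensive. Our first example uses coordinate directions and a symmetric polytope lying between two concentric cubes of constant ratio. From the center, the cost is $e^{\Omega(d)}$ with probability $1-e^{-\Omega(d)}$, even if the direction is redrawn after a fixed number of rejections. Our second example does not rely on a special starting point, and it needs only a fraction $\eta$ of coordinate directions, the rest being uniform. The body has aspect ratio polynomial in $d/\eta$, and the cost is $\exp(\Omega(d^{1/3}))$ with high probability from every point of its half-size copy. To our knowledge, no superpolynomial lower bound for this algorithm on a convex body was known from a deep start.

We then transfer both examples to the class of direction densities considered by Kiatsupaibul et al. Their accelerated algorithm, which uses the shrinking procedure of Neal [2003], has polynomial cost on these examples. Shrinking can therefore save an exponential factor during burn-in, although it saves only a polynomial factor at stationarity. We end with a numerical illustration.

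## 2. HIT-AND-RUN WITH BOX FROM A FIXED START

Let $S\subset\mathbb R^d$ be a bounded open convex set with uniform distribution $\mu$, and let $B\supset S$ be a box of diameter $R$. For $x\in S$ and a unit vector $\theta$, write $\ell_S(x,\theta)$ and $\ell_B(x,\theta)$ for the lengths of the chords of $S$ and $B$ through $x$ in direction $\theta$. Write $\delta(x)$ for the distance from $x$ to the boundary of $S$.

Let $\sigma$ be the uniform distribution on the unit sphere and $\kappa$ the uniform distribution on $\{\pm e_1,\dots,\pm e_d\}$, and put
$$\nu_\eta=(1-\eta)\sigma+\eta\kappa .$$
Densities of direction distributions are taken with respect to $\sigma$. Logarithms are natural, and $c$ denotes a positive absolute constant. "Large $d$" means that $d$ exceeds an absolute constant. We make no attempt to optimize constants.

The following two algorithms are those of Kiatsupaibul et al. [2011].

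**Algorithm 2.1 Hit-and-Run on a Box (HRB).**

*Step 0:* Put $X_0=x_0\in S$ and $n=0$.

*Step 1:* Draw $\Theta_n$ from a direction distribution $\nu$. Let $I$ be the chord of $B$ through $X_n$ in direction $\Theta_n$.

*Step 2:* Draw a sampling point $Z$ uniformly from $I$. Repeat this step as long as $Z\notin S$.

*Step 3:* Put $X_{n+1}=Z$, increase $n$ by one, and return to Step 1.

**Algorithm 2.2 Accelerated Hit-and-Run on a Box (AHRB).** Proceed as in Algorithm 2.1, but after each rejection cut $I$ at $Z$ and keep the piece containing $X_n$.

Since $S$ is convex, both algorithms make $X_{n+1}$ uniform on the chord of $S$. They differ only in the number $C_n$ of sampling points drawn in iteration $n$. We also consider HRB *with cap* $H$, which ends an iteration with $X_{n+1}=X_n$ after $H$ rejections. The case $H=1$ is a Metropolis algorithm, and $H=\infty$ is Algorithm 2.1. There is no cap unless we say so.

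Let $EC$ be the expected cost of an HRB iteration when $X_0$ has law $\mu$. Kiatsupaibul et al. [2011, Proposition 3.3] allow any $\nu$ with a density bounded away from zero. They prove that if $d\ge2$ and $S$ contains a ball of radius $r$, then
$$EC\le \frac{dR}{2r}. \tag{1}$$
Their Corollary 3.5 multiplies (1) by the number of iterations, again with $X_0$ uniform.

For a fixed start, let $N_\epsilon(x_0)$ be the least $n$ for which the law of $X_n$ is within $\epsilon$ of $\mu$ in total variation. The burn-in cost is
$$ET_\epsilon(x_0)=\sum_{n<N_\epsilon(x_0)}\mathbb E[C_n]. \tag{2}$$
An iteration count valid for all starts at once could only make (2) larger.

Our lower bounds hold with high probability as well as in expectation. For $G\subset S$ containing $x_0$, let $T(G)$ be the number of sampling points drawn up to and including the first accepted point outside $G$. If $\mu(G)$ and $\mathbb P[T(G)\le Q]$ are both small, then no rule that stops the algorithm within $Q$ sampling points can return a nearly uniform iteration point.

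## 3. ANALYSIS OF THE BURN-IN COMPLEXITY

We first introduce a family of polytopes and prove lower bounds on $T(G)$ for two of its members. We then bound the number of iterations and the cost of AHRB from above, and combine the results.

### 3.1 A Family of Polytopes

Take $B=[-1,1]^d$, so that every coordinate chord of $B$ has length 2. Given $W>0$, $h\in[0,1)$, weights $a_i\ge0$ and coefficients $b_i$, define
$$w(x)=W-\sum_{i=1}^d a_i(|x_i|-h)_+,\qquad \tau(x)=\sum_{i=1}^d b_ix_i,$$
$$S=\{x\in(-1,1)^d:\ |\tau(x)|<w(x)\}. \tag{3}$$
The function $w$ is concave, even and piecewise linear, so $S$ is an open convex polytope symmetric about the origin. We call $w(x)$ the *width* at $x$.

Updating a coordinate that is still in $[-h,h]$ can only reduce the width. Updating it again might undo the reduction, but the two-sided constraint on $\tau$ prevents the width from more than doubling. The width therefore falls geometrically for as long as effective first updates are much more frequent than repeated updates.

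**Lemma 3.1.** *Let $x\in S$, and let $i$ satisfy $b_i=3a_i>0$.*

*(a) If $x'=x+te_i\in S$, then $a_i|t|<w(x)$ and $w(x')\le 2w(x)$. In particular, $\ell_S(x,e_i)\le 2w(x)/a_i$.*

*(b) If in addition $|x_i|\le h$, then $w(x')\le w(x)$.*

*(c) There is a sign $s$ such that $x+ste_i\in S$ whenever $0\le t<w(x)/(4a_i)$ and $|x_i+st|<1$.*

**Proof.** Moving coordinate $i$ by $t$ changes $w$ by at most $a_i|t|$. In (a), therefore,
$$3a_i|t|=|\tau(x')-\tau(x)|<w(x)+w(x')\le 2w(x)+a_i|t|.$$
This gives $a_i|t|<w(x)$, and the other claims in (a) follow. Part (b) is immediate from the definition of $w$.

For (c), choose $s$ with $s\tau(x)\le0$, and put $x'=x+ste_i$ and $u=a_it<w(x)/4$. Then $s\tau(x')=3u-|\tau(x)|$. Both $3u-|\tau(x)|$ and $|\tau(x)|-3u$ are smaller than $w(x)-u$, which is at most $w(x')$. □

### 3.2 An Exponential Bound from the Center

Take $a_i=1$, $b_i=3$, $h=0$ and $W=4\cdot10^{-5}d$. The body (3) becomes
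$$S_1=\Big\{x\in(-1,1)^d:\ \sum_i|x_i|+3\Big|\sum_i x_i\Big|<4\cdot10^{-5}d\Big\}.$$
It contains the cube $(-10^{-5},10^{-5})^d$.

**Proposition 3.2.** *Let $d$ be large. Run HRB on $S_1$ from the origin with $\nu=\kappa$ and any cap $H\in\{1,2,\dots,\infty\}$. With probability at least $1-e^{-10^{-5}d}$, at most $d/500$ of the first $e^{10^{-5}d}$ sampling points are accepted. Consequently, there is an open set $G_1\subset S_1$ containing the origin such that*
$$\mu(G_1)\le 1/d,\qquad \mathbb P\big[T(G_1)\le e^{10^{-5}d}\big]\le e^{-10^{-5}d}.$$

**Proof.** Let $Y_0=0$, and let $Y_1,Y_2,\dots$ be the accepted points. Put $n_0=\lfloor d/500\rfloor$. Fix $k<n_0$ and condition on $Y_k=x$. At most $k$ coordinates of $x$ are nonzero. Write $w=w(x)$, $m=\min(w,1)$ and $\ell_i=\ell_S(x,e_i)$. Lemma 3.1 gives
$$\ell_i\le 2m\ \text{ for all } i,\qquad \ell_i\ge\min(w/4,1)\ge m/4\ \text{ if } x_i=0. \tag{4}$$

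An iteration along axis $i$ ends in an acceptance with probability $f(\ell_i)$, where $f(\ell)=1-(1-\ell/2)^H$, and $f=1$ if $H=\infty$. The accepted point is uniform on the chord. Hence $Y_{k+1}$ is obtained by choosing $i$ with probability proportional to $f(\ell_i)$ and resampling coordinate $i$. On $(0,2]$, the function $f$ is nondecreasing and $f(\ell)/\ell$ is nonincreasing, so $f(2m)\le 8f(m/4)$. By (4), the probability $p$ of choosing a nonzero coordinate satisfies
$$p\le\frac{8k}{d-k}\le\frac{9k}{d}.$$

Consider the potential $V=we^{w/4}$. If a nonzero coordinate is chosen, the new width is at most $2w$ by Lemma 3.1(a). It is also at most $w+1$, since $|x_i|<1$. So $V$ is multiplied by at most $2e^{1/4}<2.57$.

If a zero coordinate is chosen, its new value $t$ is uniform on an interval of length $\ell_i$, and the new width is $w-|t|$. With probability at least $1/2$,
$$|t|\ge \ell_i/4\ge\min(w/16,\,1/4),$$
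and then $V$ is multiplied by at most $e^{-1/16}$. The expected multiplier in this case is thus at most $(1+e^{-1/16})/2<0.97$.

Combining the two cases,
$$\mathbb E[V(Y_{k+1})\mid Y_k]\le(0.97+1.6p)\,V(Y_k)\le e^{-0.03+14.4k/d}\,V(Y_k).$$
The sum of the exponents over $k<n_0$ is at most $-0.03n_0+7.2n_0^2/d\le-0.0156\,n_0$. Since $w\le V$ and $V(0)=We^{10^{-5}d}$, for large $d$ we obtain
$$\mathbb E[w(Y_{n_0})]\le We^{10^{-5}d-0.0156\,n_0}\le e^{-2\cdot10^{-5}d}. \tag{5}$$

While the chain is at $Y_{n_0}$, Lemma 3.1(a) shows that each sampling point is accepted with conditional probability at most $w(Y_{n_0})$, whatever the axis. So the probability that one of the next $Q$ points is accepted is at most $Q\,\mathbb E[w(Y_{n_0})]$. Taking $Q=e^{10^{-5}d}$ proves the first claim.

Each of $Y_0,\dots,Y_{n_0}$ has a zero coordinate. For the second claim, take $G_1=\{x\in S_1:\min_i|x_i|<\beta\}$, with $\beta>0$ small enough that $\mu(G_1)\le1/d$. □

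### 3.3 A Bound for Nearly Uniform Directions

The preceding proof uses coordinates that are exactly zero. A random start, or a single step in a uniform direction, would destroy them. We now take $h=3/4$, so that every coordinate in the middle of its range can reduce the width, and we assign a separate group of coordinates to each scale of the width.

Fix $\eta\in(0,1]$ and put
$$J=\lfloor 2^{-10}d^{1/3}\rfloor,\qquad \Gamma=d^5/\eta^2 .$$
For large $d$, partition $\{1,\dots,d-1\}$ into sets $I_0,\dots,I_{J-1}$, each with at least $d/(2J)$ elements. Let $S_2$ be the body (3) with $W=1$, $h=3/4$, and
$$a_i=2^{-j-4},\quad b_i=3a_i\quad(i\in I_j),\qquad\qquad a_d=0,\quad b_d=\Gamma .$$
Here $w\le1$ everywhere, and $w=1$ on $[-3/4,3/4]^d$. The vector $(b_i)$ has norm at most $2\Gamma$, so $S_2$ contains the ball of radius $r=1/(2\Gamma)$ about the origin. Thus $R/r=4d^{11/2}/\eta^2$.

The large coefficient $b_d$ makes most steps in uniform directions short. Call $\theta$ *steep* if $|\theta_d|\ge\eta d^{-5/2}$.

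**Lemma 3.3.** *Let $d$ be large and let $\theta$ be steep. If $x$ and $x'=x+t\theta$ lie in $S_2$, then $|t|\le3\eta d^{-5/2}$ and $w(x')\le(1+3\eta d^{-2})\,w(x)$.*

**Proof.** We have $|\tau(\theta)|\ge d^{5/2}/\eta-\sqrt d$, and $w$ is $\sqrt d$-Lipschitz. Therefore
$$\big(d^{5/2}/\eta-\sqrt d\big)|t|<w(x)+w(x')\le2w(x)+\sqrt d\,|t|.$$
This gives $|t|\le3\eta d^{-5/2}w(x)$, from which both claims follow. □

**Proposition 3.4.** *Let $d$ be large and $\eta\in(0,1]$. There is an open set $G_2\subset S_2$ with $\mu(G_2)\le1/d$ that contains $S_2\cap[-1/2,1/2]^d$ and has the following property. For HRB with $\nu=\nu_\eta$, started at any $x_0\in S_2\cap[-1/2,1/2]^d$,*
$$\mathbb P\big[T(G_2)\le 2^{J/8}\big]\le 2/d .$$

**Proof.** Let $G_2$ be the set of $x\in S_2$ such that $|x_i|<3/5$ for at least $0.9(d-1)$ indices $i<d$.

*The volume of $G_2$.* The constraint $|x_d|<1$ follows from the other constraints in (3). So under $\mu$, the density of $(x_1,\dots,x_{d-1})$ on $(-1,1)^{d-1}$ is proportional to the positive part of $w$. As a function of one coordinate $x_i$, this density is constant on $[-3/4,3/4]$. The conditional probability of $|x_i|<3/5$, given the other $d-2$ coordinates, is therefore at most $4/5$. Hence the number of such indices is stochastically dominated by a binomial variable with parameters $d-1$ and $4/5$. Hoeffding's inequality gives $\mu(G_2)\le e^{-(d-1)/50}\le1/d$.

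*Conditioning on the other directions.* Put $n_0=2^{14}J^2$ and $L=\lfloor d/\eta\rfloor$. Call an iteration *axial* if its direction is $\pm e_i$ with $i<d$. Let $\mathcal A$ be the event that, among the first $L$ iterations, at least $n_0+J$ are axial and all the non-axial ones have steep directions.

The directions $\pm e_d$ are steep. Under $\sigma$, the density of $\theta_d$ is at most $\sqrt d/2$. So a direction drawn from $\sigma$ fails to be steep with probability at most $\eta d^{-2}$. The number of axial iterations is binomial with mean at least $d-2$, while $n_0+J=O(d^{2/3})$. A union bound and a Chernoff bound give
$$\mathbb P[\mathcal A^c]\le 1/d+e^{-cd}. \tag{6}$$

Condition on which of the first $L$ iterations are axial and on the directions of the others, and suppose that $\mathcal A$ holds. The axes of the axial iterations remain independent and uniform on $\{1,\dots,d-1\}$. Call an index $i<d$ *unused* until it is first chosen as an axis. By Lemma 3.3, the non-axial steps have total length at most $3d^{-3/2}$. Thus, during the first $L$ iterations,
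$$|x_i|<3/5\quad\text{for every unused } i. \tag{7}$$

For $0\le k<n_0+J$, let $w_k$ be the width just before axial iteration number $k+1$. Let $s_k$ be the number of non-axial iterations before that moment, which is fixed by the conditioning. Put
$$u_k=w_k\,(1+3\eta d^{-2})^{-s_k}.$$
Since $s_k\le d/\eta$, we have $w_k/2\le u_k\le w_k\le1$. By Lemma 3.3, $u_{k+1}/u_k$ is at most the factor by which axial iteration $k+1$ multiplies the width.

*The descent.* Suppose that $k<n_0$ and $w_k>2^{-J}$. Choose $j\in\{0,\dots,J-1\}$ with $2^{-j-1}<w_k\le2^{-j}$. Because $J^3\le2^{-30}d$, the set $I_j$ has at least $d/(2J)-n_0\ge d/(4J)$ unused indices. One of them is chosen with probability at least $1/(4J)$.

For such an index, $w_k/(4a_i)>2$. By Lemma 3.1(c), the chord then extends from the current point all the way to one of the faces $x_i=\pm1$. In view of (7), the new coordinate satisfies $|x_i|>7/8$ with probability at least $1/16$. In that case the width falls by at least $a_i/8\ge w_k/128$.

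By (7) and Lemma 3.1(b), no unused index can increase the width. A used index at most doubles it, and is chosen with probability at most $n_0/(d-1)\le2^{-14}/J$. The conditional expectation of $u_{k+1}/u_k$ is therefore at most
$$1-\frac1{4J}\cdot\frac1{16}\cdot\frac1{128}+\frac{2^{-14}}J=1-\frac{2^{-14}}J .$$

Let $k^*$ be the first $k$ with $w_k\le2^{-J}$, or $\infty$ if there is none. Iterating the last bound gives $\mathbb E[u_{n_0}\mathbf 1\{k^*>n_0\}]\le e^{-J}$. On the event $k^*>n_0$ we have $u_{n_0}>2^{-J-1}$. Hence
$$\mathbb P[k^*>n_0]\le2(2/e)^J. \tag{8}$$

*An expensive iteration.* Suppose that $k^*\le n_0$, and consider the next $\lfloor J/4\rfloor$ axial iterations. By Lemma 3.1(a), before each of them the width satisfies
$$w_k\le 2u_k\le 2\cdot2^{J/4}u_{k^*}\le2^{1-3J/4}.$$
Each of these iterations independently chooses an index from $\bigcup_{j\le J/2}I_j$ with probability at least $1/4$. For such an index, $a_i\ge2^{-J/2-4}$. At the first such choice, each sampling point is accepted with probability at most $w_k/a_i\le2^{5-J/4}$. That iteration therefore uses more than $2^{J/8}$ sampling points, except with probability at most $2^{5-J/8}$.

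Before that iteration, fewer than $n_0+J\le0.1(d-1)$ indices have been used. By (7), the chain has not yet left $G_2$. Together with (6) and (8), this gives
$$\mathbb P\big[T(G_2)\le2^{J/8}\big]\le\frac1d+e^{-cd}+2(2/e)^J+(3/4)^{\lfloor J/4\rfloor}+2^{5-J/8},$$
which is at most $2/d$ for large $d$. □

The permitted starts include the closure of $\frac12S_2$. They also include the largest ball about the origin contained in $S_2$, so the proposition covers the customary cold start from a uniform point of that ball.

### 3.4 Bounds on $N_\epsilon(x_0)$ and on the Accelerated Cost

We next show that these costs are not explained by slow mixing. In this subsection, $S$ is any bounded open convex set and $B$ is any box containing it. The arguments are standard and are included for completeness.

**Lemma 3.5.** *For any $\nu$, there are independent uniform variables $U_1,U_2,\dots$ on $(0,1)$, independent of the directions, such that $\delta(X_n)\ge\delta(x_0)\,U_1\cdots U_n$.*

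**Proof.** Let $y$ be the endpoint of the chord of $S$ on the same side of $X_n$ as $X_{n+1}$, and write $X_{n+1}=U_{n+1}X_n+(1-U_{n+1})y$. Given the directions, the earlier moves and the side, $U_{n+1}$ is uniform. Since $\delta$ is concave on the closure of $S$, we have $\delta(X_{n+1})\ge U_{n+1}\delta(X_n)$. □

Chernoff's bound gives $\mathbb P[U_1\cdots U_n<e^{-2n}]\le(2/e)^n$. By Markov's inequality, HRB therefore satisfies $C_n\le e^{3n}R/\delta(x_0)$, except with probability at most $(2/e)^n+e^{-n}$. The cost that Proposition 3.2 exhibits at iteration $\lfloor d/500\rfloor$ is thus as large as possible, up to the constant in the exponent.

For the next proposition we use the following known result. If $S$ contains a ball of radius $r$ and has diameter at most $R$, then hit-and-run with directions from $\sigma$ has spectral gap
$$g\ge c\,r^2/(d^2R^2). \tag{9}$$
This follows from the conductance bound of Lovász and Vempala [2006] and Cheeger's inequality, and also from Kook and Vempala [2026, Theorem 1.1]. The passage below from a point to a bounded density also follows Lovász and Vempala.

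**Proposition 3.6.** *If $\nu\ge\alpha\sigma$ for some $\alpha>0$, $\delta(x_0)\ge r$ and $\epsilon\in(0,1)$, then*
$$N_\epsilon(x_0)=O\Big(\frac{d^3R^2}{\alpha r^2}\Big(\log\frac Rr+\frac1{\alpha\epsilon}\Big)\Big).$$

**Proof.** Averaging over the chords in a fixed direction is an orthogonal projection of $L^2(\mu)$. Hence every hit-and-run operator is a positive semidefinite contraction. Writing $\nu=\alpha\sigma+(1-\alpha)\nu'$, we see that the operator for $\nu$ has norm at most $1-\alpha g$ on functions of mean zero.

Let $A\ge0$ be the index of the first iteration that uses the component $\sigma$. The variable $A+\sum_{k=1}^A\log(1/U_k)$ has mean at most $2/\alpha$. Put $t_0=8/(\alpha\epsilon)$ and $\rho=re^{-t_0}$. Except with probability at most $\epsilon/4$, we have $A\le t_0$ and $\delta(X_A)\ge\rho$.

Condition on such values of $A$ and $X_A=x$. Then $X_{A+1}$ has Lebesgue density $2/(\omega|y-x|^{d-1}\ell)$ at $y$. Here $\omega$ is the area of the unit sphere, and $\ell\ge2\rho$ is the length of the chord through $x$ and $y$. The mass within distance $\epsilon\rho/4$ of $x$ is at most $\epsilon/4$. Since $S$ has volume at most $\omega R^d$, the remaining mass has density at most $M=(4R/(\epsilon\rho))^d$ with respect to $\mu$. This density has $L^2(\mu)$ norm at most $\sqrt M$.

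For $n\ge t_0+1+t$, the law of $X_n$ is consequently within $\epsilon/2+\sqrt M(1-\alpha g)^t$ of $\mu$. Take $t=\lceil(\alpha g)^{-1}\log(2\sqrt M/\epsilon)\rceil$ and apply (9). □

The next proof computes the mean number of shrinking steps around a single interval. For a related calculation, see Yallup et al. [2026, Appendix E].

**Proposition 3.7.** *For AHRB with any $\nu$ and with $\delta(x_0)\ge r$,*
$$\mathbb E[C_n]\le1+2\log\frac R{2r}+2n .$$

**Proof.** Fix $X_n$ and $\Theta_n$. Let the chord of $B$ extend beyond the chord of $S$ by lengths $s_-$ and $s_+$ on the two sides. We may simulate the iteration by drawing independent uniform points on the whole chord of $B$ and discarding, at no cost, those outside the current interval.

A point at distance $s$ beyond an end of the chord of $S$ is counted exactly when no earlier point lies in that chord or between the point and the chord. The expected number of counted points in an element $ds$ is therefore
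$$\sum_{k\ge0}\Big(1-\frac{\ell_S+s}{\ell_B}\Big)^k\frac{ds}{\ell_B}=\frac{ds}{\ell_S+s}.$$
Integrating and adding the accepted point gives $1+\log(1+s_-/\ell_S)+\log(1+s_+/\ell_S)$. Since $s_-+s_++\ell_S=\ell_B$,
$$1+\log\frac{\ell_B}{\ell_S}\le\mathbb E[C_n\mid X_n,\Theta_n]\le1+2\log\frac{\ell_B}{\ell_S}. \tag{10}$$
Now use $\ell_B\le R$, $\ell_S\ge2\delta(X_n)$ and Lemma 3.5. □

The term linear in $n$ cannot be dropped. Take $S_1$ with $x_0=0$, $\nu=\kappa$ and $n=\lfloor d/500\rfloor$. Then (10), Lemma 3.1(a), Jensen's inequality and (5) give $\mathbb E[C_n]\ge n/100$ for AHRB, whereas $\log(R/r)=O(\log d)$.

### 3.5 The Lower Bound on the Complexity

The distributions $\nu_\eta$ have atoms, while Kiatsupaibul et al. assume a density. To remove the atoms, spread each atom of $\kappa$ over the spherical cap of radius $\xi$ around it, using a continuous density. Call the result $\kappa^\xi$, and put $\nu_\eta^\xi=(1-\eta)\sigma+\eta\kappa^\xi$. This distribution has a continuous density that is at least $1-\eta$. Write $\mathbb P^\xi_x$ for the law of HRB started at $x$ with these directions, where $\xi=0$ stands for $\nu_\eta$.

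**Lemma 3.8.** *Let $G\subset S$ be open, $F\subset G$ compact, and $Q<\infty$. Then*
$$\limsup_{\xi\to0}\ \sup_{x\in F}\mathbb P^\xi_x[T(G)\le Q]\le\sup_{x\in F}\mathbb P^0_x[T(G)\le Q].$$

**Proof.** By compactness, it suffices to consider sequences $\xi_m\to0$ and $x_m\to x\in F$. Couple the corresponding runs with the run for $(0,x)$ so that their $n$th directions differ from its $n$th direction by at most $\xi_m$. In all runs, place the $k$th sampling point at the same uniform fraction of the current oriented chord of $B$.

The endpoints of a chord of $B$ depend continuously on its direction and on the interior point through which it passes. A line through a point of $S$ meets the boundary of $S$ in only two points. So, almost surely, no sampling point of the limiting run lies on that boundary. By induction on $k$, the $k$th sampling points converge as $m\to\infty$, and the decisions to accept or reject them eventually agree.

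Since $G$ is open, $T(G)>Q$ in the limiting run implies $T(G)>Q$ for all large $m$. Fatou's lemma finishes the proof. □

**Theorem 3.9.** *Let $d$ be large, $B=[-1,1]^d$ and $\epsilon=1/4$.*

*(i) There is a direction distribution with a continuous density at least $d^{-2}$ for which HRB on $S_1$ satisfies*
$$ET_\epsilon(0)\ge e^{cd}.$$

*(ii) For each $\eta\in(0,1/2]$, there is a direction distribution with a continuous density at least $1-\eta$ for which HRB on $S_2$ satisfies*
$$ET_\epsilon(x_0)\ge\exp(c\,d^{1/3})\qquad\text{for every } x_0\in\tfrac12S_2 .$$

*In both cases, the number of sampling points used in the first $N_\epsilon(x_0)$ iterations exceeds the stated bound with probability at least $1/2$. For the same directions and starts, the stationary cost $EC$, the iteration count $N_\epsilon(x_0)$ and the burn-in cost of AHRB are at most $d^{O(1)}$ in case (i), and at most $(d/\eta)^{O(1)}$ in case (ii).*

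**Proof.** For (i), take $\eta=1-d^{-2}$, $F=\{0\}$, $G=G_1$ and $Q=e^{10^{-5}d}$. Without a cap, the proof of Proposition 3.2 involves only the first $n_0+1\le d$ iterations. Under $\nu_\eta$, all of these use the component $\kappa$, except with probability at most $1/d$. Hence $\mathbb P^0_0[T(G)\le Q]\le2/d$.

For (ii), let $F$ be the closure of $\frac12S_2$, and take $G=G_2$ and $Q=2^{J/8}$. Proposition 3.4 gives the same bound $2/d$ for every start in $F$.

In either case, Lemma 3.8 provides $\xi>0$ such that $\mathbb P^\xi_{x_0}[T(G)\le Q]\le3/d$ for all $x_0\in F$. Use the directions $\nu_\eta^\xi$, and let $N=N_\epsilon(x_0)$. Then $\mathbb P[X_N\in G]\le1/4+1/d$. If $X_N\notin G$, then $\sum_{n<N}C_n\ge T(G)$. Therefore
$$\mathbb P\Big[\sum_{n<N}C_n>Q\Big]\ge\frac34-\frac4d\ge\frac12 ,$$
which proves the lower bounds.

For the upper bounds, note that $R=2\sqrt d$. In case (i), $\delta(0)\ge10^{-5}$. In case (ii), concavity gives $\delta(x_0)\ge\delta(0)/2\ge1/(4\Gamma)$. Inequality (1) bounds $EC$. Proposition 3.6, with $\alpha=d^{-2}$ or $\alpha=1/2$ respectively, bounds $N$. Summing Proposition 3.7 over $n<N$ bounds the cost of AHRB. □

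**Corollary 3.10.** *The burn-in cost $ET_{1/4}(x_0)$ of HRB is not bounded by any polynomial in $N_{1/4}(x_0)$, $d$ and $R/\delta(x_0)$. This remains true when $S$ is a symmetric polytope, $x_0$ is its center, and $\nu$ has a continuous density at least $1-1/d$.*

**Proof.** Apply Theorem 3.9(ii) with $\eta=1/d$ and $x_0=0$. □

The distribution in Corollary 3.10 is within $1/d$ of $\sigma$ in total variation. So the stationarity assumption in Corollary 3.5 of Kiatsupaibul et al. [2011] cannot be replaced by a central start, even with a nearly optimal lower bound on the direction density and an arbitrary polynomial loss. Our densities do have sharp peaks near the coordinate axes, and we claim no polynomial upper bound on them.

## 4. A NUMERICAL ILLUSTRATION

The constants in Section 3 require very large $d$. A weaker form of the effect appears in moderate dimension on the cross-polytope $S=\{x:\sum_i|x_i|<1\}$, with $B=[-1,1]^d$, $\nu=\kappa$ and $x_0=0$. Integrating along coordinate chords shows that the stationary cost is twice the volume of a coordinate projection divided by the volume of $S$:
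$$EC=2\cdot\frac{2^{d-1}/(d-1)!}{2^d/d!}=d .$$

The first $n+1$ axes are distinct, except with probability at most $n(n+1)/(2d)$. Given that they are distinct, each of the first $n$ iterations multiplies $1-\sum_i|x_i|$ by an independent uniform variable. The acceptance probability in iteration $n$ is the resulting product, which has mean $2^{-n}$. For HRB, therefore,
$$\mathbb P[C_n\le Q]\le\frac{n(n+1)}{2d}+Q\,2^{-n}. \tag{11}$$
Table I evaluates (11), together with Proposition 3.7 for $R/(2r)=d$. The entries are proved bounds rather than simulation estimates.

Table I. Sampling points in iteration $n$ on the cross-polytope, started at the center

| $d$ | Stationary cost $EC$ | $n$ | HRB: median of $C_n$ exceeds | AHRB: $\mathbb E[C_n]$ is at most |
|---|---|---|---|---|
| 1,000 | 1,000 | 29 | $3\times10^{7}$ | 73 |
| 3,000 | 3,000 | 53 | $2\times10^{14}$ | 124 |
| 10,000 | 10,000 | 98 | $4\times10^{27}$ | 216 |

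## 5. CONCLUSION

For general direction distributions, the stationary cost of hit-and-run on a box does not control its burn-in cost, even from the center of a convex body on which the chain mixes in polynomial time. The burn-in cost can be exponential with coordinate directions. It can be superpolynomial when only a small fraction of the directions are coordinate directions. Shrinking removes the difficulty on every convex body, since its expected cost per iteration grows at most linearly with the iteration number.

Two questions remain open. We do not know whether the exponent $1/3$ in Theorem 3.9(ii) can be raised. We also do not know whether HRB with exactly uniform directions has polynomial burn-in cost from every deep point of a convex body.
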